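# The Information Cost of Manipulation-Resistance When Raters Overlap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender is $(n,c)$-robust if $n$ sybil identities cannot raise its expected prediction loss by more than $c$. Resnick and Sami showed that, in the worst case, robustness costs $\Omega(\log\frac nc)$ per genuine rater. We ask what a *given* panel of raters, whose knowledge may overlap, must pay in total when nobody attacks. We assume that items are i.i.d., that the ratings of an item are seen as a batch, and that different combinations of ratings call for different predictions, all strictly between 0 and 1. Under log loss the answer is $(\beta+o(1))\ln\frac nc$ as $n/c\to\infty$ with $c$ bounded, where $\beta$ is a discrete Brascamp–Lieb exponent of the set of possible rating combinations. Three raters, any two of whom determine the third, can have $\beta=3/2$, $\beta=1.7259\ldots$ or $\beta=2$. Under quadratic loss, if the ideal predictions lie within $b\le 1/5$ of $1/2$, the coefficient is between $(\frac12-2b^2)\beta$ and $\frac12\beta$.

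**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Recommender systems, sybils, information loss, entropy inequalities

## 1. INTRODUCTION

People who rate the same items often notice the same things. One filmgoer attends to plot and acting, another to acting and music, and a third to music and plot. A recommender that could trust all three would hear everything twice. But accounts are cheap, and any of the three might be a sybil created by a promoter. The recommender must therefore extend its trust gradually, and its predictions suffer in the meantime.

Resnick and Sami [15] measured this loss. They showed that a recommender that limits the damage from $n$ sybils to $c$ can be forced to lose $\Omega(\log\frac nc)$ per genuine rater, the same order as their Influence Limiter [14]. Their hard instance has raters who rate disjoint sets of items, and the loss is counted with an attack under way. They mention redundancy among raters as a subject for further study.

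This paper fixes the genuine raters, removes the attacker, and asks how small the loss of a robust recommender can then be. Do our filmgoers pay for three raters? Do they pay for two, since any two suffice? Or can a recommender designed for them avoid paying at all?

They pay for one and a half. In general, give the raters nonnegative weights so that the entropy of their joint rating is at most the weighted sum of their individual entropies, under *every* distribution on the possible rating combinations. Let $\beta$ be the least total weight. We prove that under log loss the cost is $(\beta+o(1))\ln\frac nc$ as $n/c\to\infty$ with $c$ bounded.

The result assumes i.i.d. items and a recommender that does not see the order in which an item's ratings were posted. It also assumes a *generic* target, one for whom distinct rating combinations have distinct ideal predictions in $(0,1)$. Under quadratic loss, with ideal predictions in $[0.3,0.7]$, we determine the leading coefficient to within a factor of $1.2$. That factor tends to 1 as the predictions approach $1/2$.

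The lower bound hides the panel in a crowd that contains about $(n/c)^\beta$ equally plausible copies of it. The upper bound assigns trust to histories of ratings, using a product of fractional powers of the raters' weights. This can be much cheaper than learning which raters to follow: there are panels with $\beta<2$ in which arbitrarily many raters are needed to form the ideal prediction.

## 2. THE MODEL

We use the partition model of [15], with i.i.d. items and batched ratings. Sections 2.1 to 2.3 describe predictions, raters and attacks. Section 2.4 defines the exponent $\beta$. Logarithms and entropies are natural.

### 2.1 Predictions and Scores

Items $t=1,\dots,T$ arrive in turn. For each item, every identity submits a rating in $\mathbb N=\{0,1,\dots\}$. The value 0 means "no rating," and only finitely many ratings are nonzero. The recommender sees who submitted what and predicts $q_t\in[0,1]$. It then sees the target's label $y_t\in\{0,1\}$. It is not told $T$ or the set of identities in advance.

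As in [15], the recommender may randomize. Formally, it maps the ratings and labels seen so far to a distribution of predictions. Its *loss on a sequence* is the sum over items of the mean of $\ell(y_t,q_t)$ under that distribution. We consider two loss functions, each with a constant $\eta$:

- **Log loss:** $\ell(1,q)=-\ln q$, $\ \ell(0,q)=-\ln(1-q)$, and $\eta=1$.
- **Quadratic loss:** $\ell(y,q)=(y-q)^2$ and $\eta=2$.

Both are $\eta$-mixable [17, 3]. This means that for any predictions $q_j$ and probability vector $(\lambda_j)$ there is a prediction $q$ with

$$\ell(y,q)\le-\frac1\eta\ln\sum_j\lambda_je^{-\eta\ell(y,q_j)}\qquad(y=0,1).\tag{1}$$

We write $\mathrm{KL}(r\|s)$ for the relative entropy between Bernoulli distributions. If $z(1-z)\ge w>0$ for all $z$ between $r$ and $s$, then

$$\mathrm{KL}(r\|s)=\int_s^r\frac{r-z}{z(1-z)}\,dz\le\frac{(r-s)^2}{2w}.\tag{2}$$

### 2.2 Partial Information Model

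**DEFINITION 1.** An *information structure* $\mathcal P$ consists of a finite probability space $\Omega$, a label function $\Omega\to\{0,1\}$, and $k$ rater *types* $\pi_i:\Omega\to\mathbb N$. Each item has an independent state $\omega$, and rater $i$ reports $\pi_i(\omega)$.

The *profile* of an item is $a=(\pi_1(\omega),\dots,\pi_k(\omega))$. Let $p$ be its distribution and $\Sigma$ the support of $p$. The ideal prediction is $Q(a)=\Pr[y=1\mid a]$. We denote its least and greatest values on $\Sigma$ by $q_-$ and $q_+$.

**DEFINITION 2.** $\mathcal P$ is *regular* if $0<q_-<q_+<1$. It is *generic* if it is regular and $Q$ is one-to-one on $\Sigma$.

For a fixed $\Sigma$ with at least two elements, almost every $Q$ is generic.

**DEFINITION 3.** The *information loss* of a recommender $R$ on $\mathcal P$ is

$$IL_T(R,\mathcal P)=\sup\ \mathbb E\sum_{t\le T}\big[\ell(y_t,q_t)-\ell(y_t,Q(a^t))\big].$$

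Here $a^t$ is the profile of item $t$, and **no attacker is present**. The supremum is over assignments of identities to the $k$ raters.

The supremum stops a recommender from having the names of the genuine raters built in. It has no effect if $R$ treats names symmetrically.

### 2.3 Attacks and Robustness

In a *random noise attack*, each sybil is given a type. On each item it draws a state from the conditional distribution given the genuine ratings, and reports the value of its type at that state. This is the attack of [15, Definition 2], with the sybils rating last.

**DEFINITION 4.** $R$ is *$(n,c)$-robust* if, for every structure, assignment of identities and $T$, no random noise attack with at most $n$ sybils raises its expected loss by more than $c$. It is *strongly $(n,c)$-robust* if, on every finite sequence of ratings and labels, adding arbitrary ratings by at most $n$ further identities raises its loss by at most $c$.

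As in [15], damage is measured against the same recommender run without the attack. Strong robustness implies robustness, and it also covers attackers who adapt or who know the labels. Our lower bound assumes only robustness, and our recommenders are strongly robust.

Throughout, $\Lambda=\ln\frac nc$. The quantity we seek is

$$\mathrm{Cost}(\mathcal P;n,c)=\inf_{R\ (n,c)\text{-robust}}\ \sup_T\ IL_T(R,\mathcal P).$$

### 2.4 The Exponent

**DEFINITION 5.** A vector $x\in[0,\infty)^k$ *covers* $\Sigma$ if every random profile $A$ with values in $\Sigma$ satisfies

$$H(A)\le\sum_i x_iH(A_i).\tag{3}$$

Let $\beta=\beta(\Sigma)$ be the minimum of $\sum_i x_i$ over all covers. Define $\alpha$ in the same way, with $H(Q(A))$ on the left of (3).

For regular structures $1\le\alpha\le\beta\le k$, and for generic ones $\alpha=\beta$. Note that $\beta$ depends only on which profiles are possible.

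## 3. A LOWER BOUND ON INFORMATION LOSS

The argument has two ingredients. First, robustness is required on every structure, including those whose genuine raters add nothing useful. We can therefore insert sybils, declare them genuine, and repeat, changing the loss only a little each time. Second, a carefully built crowd contains many overlapping copies of $\mathcal P$. The ratings do not reveal which copy matches the target, so the recommender has to learn this from the labels.

Fix a regular $\mathcal P$ and a number $0<\gamma<\alpha$.

### 3.1 Building the crowd

**LEMMA 1.** *There is a finitely valued random pair $(U,A)$, with rational probabilities and $A\in\Sigma$, such that*

$$H(Q(A)\mid U)>\gamma\max_iH(A_i\mid U).$$

**PROOF.** To each distribution of $A$ on $\Sigma$, associate the vector with coordinates $H(Q(A))-\gamma H(A_i)$. Suppose that the convex hull of these vectors misses the open positive orthant. Then separation gives a probability vector $z$ whose inner product with each of them is at most 0. So $H(Q(A))\le\sum_i\gamma z_iH(A_i)$ for every distribution, contradicting $\gamma<\alpha$.

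Hence some finite convex combination has all coordinates positive. Let $U$ be the index in this combination. By continuity, the probabilities can be made rational. ∎

Fix such a pair, with common denominator $d$. Put $\zeta=\max_iH(A_i\mid U)$, and define $\tau>0$ by

$$H(Q(A)\mid U)=\gamma\zeta+3\tau.$$

We have $\zeta>0$, since otherwise $U$ would determine $A$. Let $m$ be the largest multiple of $d$ with $m\zeta\le\Lambda$. We take $\Lambda$ large enough that $m>0$.

We now define a random *cell* $Z$. Put $\theta=\frac12\min_{a\in\Sigma}p(a)$.

- There are $m$ *ordinary* cells, each of probability $\theta/m$. They are divided into blocks, one of size $m\Pr[U=u]$ for each value $u$.
- There is one *spare* cell for each $a\in\Sigma$, of probability $p(a)-\theta\Pr[A=a]$.

A *layout* is a map $\sigma$ from cells to $\Sigma$ that sends each spare cell to its own profile, and sends exactly $m\Pr[U=u,A=a]$ cells of block $u$ to $a$. For every layout, $\sigma(Z)$ has distribution $p$. Let $G_i$ be the set of coordinate functions $\sigma_i$ as $\sigma$ ranges over the layouts. Let $G$ contain one layout for each distinct function $Q\circ\sigma$.

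**LEMMA 2.** *We have $|G_i|\le n/c$ for every $i$. For all sufficiently large $m$, we also have $\ln|G|\ge m(\gamma\zeta+2\tau)$.*

**PROOF.** The number of strings of length $r$ over $s$ letters with a given attainable empirical distribution $\nu$ lies between $(r+1)^{-s}e^{rH(\nu)}$ and $e^{rH(\nu)}$ [6, Theorem 11.1.3].

On block $u$, each $\sigma_i$ has the empirical distribution of $A_i$ given $U=u$. Thus $|G_i|\le e^{mH(A_i\mid U)}\le n/c$.

Permuting the cells within a block turns a layout into a layout. So every string with the empirical distribution of $Q(A)$ given $U=u$ occurs on block $u$, independently across blocks. Hence $\ln|G|\ge mH(Q(A)\mid U)-O(\ln m)$. ∎

The *crowd* has one identity $r_{i,f}$ for each $i$ and each $f\in G_i$, and this identity reports $f(Z)$. It also has an *announcer*, who reports the serial number of $Z$.

For $\sigma\in G$, consider the state space of pairs $(Z,y)$ with $\Pr[y=1\mid Z]=Q(\sigma(Z))$. Let $E_\sigma$ be the expected loss of $R$ on $T$ such items, rated by the whole crowd, minus the expected loss of the predictions $Q(\sigma(Z_t))$.

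**LEMMA 3.** *If $R$ is $(n,c)$-robust, then $E_\sigma\le IL_T(R,\mathcal P)+k+2c$.*

**PROOF.** Begin with only the $k$ identities $r_{i,\sigma_i}$. Their profile is $\sigma(Z)$, so the ratings and labels are distributed as in $\mathcal P$. The excess loss over the predictions $Q(\sigma(Z_t))$ is therefore at most $IL_T(R,\mathcal P)$.

Add the announcer as a random noise sybil. It reports a cell drawn from the distribution of $Z$ given $\sigma(Z)$. Since $Z$ and $y$ are independent given $\sigma(Z)$, the ratings and labels are distributed exactly as if the announcer were genuine. So passing to the structure with a genuine announcer raises the expected loss by at most $c$.

Once the announcer is genuine, the genuine ratings determine $Z$. A random noise sybil with the type of $r_{i,f}$ then reports exactly $f(Z)$. Add the remaining identities in groups of at most $n$, treating each group as genuine before adding the next. By Lemma 2, at most $k/c+1$ groups are needed, and each raises the expected loss by at most $c$. ∎

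### 3.2 The loss incurred in the crowd

Now let $\sigma$ be uniform on $G$, and let $D=(Z_t,y_t)_{t\le T}$. Put

$$\kappa=1\ \text{ for log loss},\qquad \kappa=2\min_{a\in\Sigma}Q(a)(1-Q(a))\ \text{ for quadratic loss}.$$

**LEMMA 4.** *For every recommender, $\mathbb E\,E_\sigma\ge\kappa\,I(\sigma;D)$.*

**PROOF.** Let $F_t=(Z_1,\dots,Z_t,y_1,\dots,y_{t-1})$. Put $Q_t=Q(\sigma(Z_t))$ and $\bar q_t=\mathbb E[Q_t\mid F_t]$. Everything the recommender has seen before it predicts is a function of $F_t$. Both losses are proper, so its expected loss on item $t$ is at least that of $\bar q_t$.

Under log loss, the expected excess of $\bar q_t$ over $Q_t$ is $\mathbb E\,\mathrm{KL}(Q_t\|\bar q_t)=I(\sigma;y_t\mid F_t)$. Under quadratic loss it is $\mathbb E(Q_t-\bar q_t)^2$, which by (2) is at least $\kappa I(\sigma;y_t\mid F_t)$.

Each $Z_t$ is independent of $\sigma$ and the past. The chain rule therefore gives $\sum_tI(\sigma;y_t\mid F_t)=I(\sigma;D)$. ∎

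**LEMMA 5.** *There is a constant $K'$, depending only on $\mathcal P$ and $\tau$, such that $T\ge K'm$ implies $H(\sigma\mid D)\le\tau m$.*

**PROOF.** For an ordinary cell $j$, let

$$S_j=\frac m{\theta T}\sum_t\mathbf 1[Z_t=j]\,y_t.$$

Given $\sigma$, this has mean $Q(\sigma(j))$ and variance at most $m/(\theta T)$.

Let $\Delta$ be the least gap between distinct values of $Q$. By Chebyshev's inequality, rounding $S_j$ to the nearest value of $Q$ recovers $Q(\sigma(j))$ except with probability at most $4/(\theta K'\Delta^2)$. For large enough $K'$, Fano's inequality then gives $H(Q(\sigma(j))\mid D)\le\tau$. These $m$ values determine $\sigma$ within $G$, and the claim follows by subadditivity. ∎

**THEOREM 6.** *Let $\mathcal P$ be regular and $0<\gamma<\alpha$. There are constants $K$ and $\Lambda_0$, depending only on $\mathcal P$ and $\gamma$, such that whenever $\Lambda\ge\Lambda_0$ and $T\ge K\Lambda$, every $(n,c)$-robust recommender has*

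$$IL_T(R,\mathcal P)\ge\kappa\gamma\ln\frac nc-2c.$$

**PROOF.** Take $K=K'/\zeta$, so that $T\ge K'm$. Lemmas 2 and 5 give $I(\sigma;D)\ge m(\gamma\zeta+\tau)$. Since $m\zeta>\Lambda-d\zeta$, Lemmas 3 and 4 give

$$IL_T(R,\mathcal P)\ge\kappa\gamma\Lambda-2c+\big[\kappa(\tau m-\gamma d\zeta)-k\big].$$

The bracket is nonnegative once $\Lambda$ is large. ∎

## 4. A MATCHING UPPER BOUND

The obvious approach is to keep a weight for every $k$-tuple of identities. If each identity receives weight about $c/n$, the true tuple starts with about $(c/n)^k$. We instead keep a weight for every sequence of profiles that the genuine raters might have produced. Few such sequences can be well supported at once, so the true one can be given about $(c/n)^\beta$.

Fix a regular $\mathcal P$ and a cover $x$ with $\sum_ix_i=\beta$. Until the end of Section 4.2, sums and products over $i$ omit the indices with $x_i=0$.

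### 4.1 Weights on rating histories

The first lemma is a standard consequence of the duality between entropy inequalities and Brascamp–Lieb inequalities [2]. We include the short proof.

**LEMMA 7.** *For all summable $f_i:\mathbb N\to[0,\infty)$,*

$$\sum_{a\in\Sigma}\prod_if_i(a_i)^{x_i}\le\prod_i\Big(\sum_rf_i(r)\Big)^{x_i}.$$

**PROOF.** Call the left side $S$, and assume $S>0$. Let $A$ take the value $a$ with probability $\prod_if_i(a_i)^{x_i}/S$. By (3) and Jensen's inequality,

$$\ln S=H(A)+\sum_ix_i\,\mathbb E\ln f_i(A_i)\le\sum_ix_i\big[H(A_i)+\mathbb E\ln f_i(A_i)\big]\le\sum_ix_i\ln\sum_rf_i(r).\ ∎$$

Put $\delta=\eta c/(\beta n)$. The recommender keeps *slots* $j=0,1,\dots$, with weights $(1-e^{-\delta})e^{-\delta j}$. An identity takes the first empty slot when it first gives a nonzero rating, with ties broken by name.

After the ratings of item $t$, the *record* of a slot is the string of its occupant's $t$ ratings, or $t$ zeros if the slot is empty. For $s\in\mathbb N^t$, let $W(s)$ be the total weight of the slots with record $s$ at that time. Each slot's record extends its previous record, so

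$$W(\emptyset)=1,\qquad\sum_rW(sr)=W(s).\tag{4}$$

For a history $h\in\Sigma^t$, let $h_i\in\mathbb N^t$ be its string of $i$th coordinates. Define

$$\mu(h)=\prod_iW(h_i)^{x_i}.$$

**LEMMA 8.** *The weights have the following properties.*

*(a) $\mu(\emptyset)=1$ and $\sum_{a\in\Sigma}\mu(ha)\le\mu(h)$.*

*(b) If ratings by at most $n$ further identities are added, the new weights satisfy $\mu'(h)\ge e^{-\eta c}\mu(h)$.*

*(c) If only $k$ identities are present and their sequence of profiles is $h\in\Sigma^t$, then $\mu(h)\ge(\delta e^{-k\delta})^\beta$.*

**PROOF.** For (a), apply Lemma 7 with $f_i(r)=W(h_ir)$ and use (4).

For (b), the original identities keep their relative order, and the slot number of each increases by at most $n$. So $W'(s)\ge e^{-n\delta}W(s)$ for every nonzero string $s$. The zero string has weight $e^{-\delta N}$, where $N$ is the number of occupied slots, and so it obeys the same bound. Hence $\mu'(h)\ge e^{-\beta n\delta}\mu(h)=e^{-\eta c}\mu(h)$.

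For (c), each $h_i$ is the record of one of the slots $0,\dots,k-1$. (If $h_i$ is all zeros, one of these slots is empty.) Each of them has weight at least $(1-e^{-\delta})e^{-(k-1)\delta}\ge\delta e^{-k\delta}$. ∎

### 4.2 From weights to predictions

These weights give an upper bound on the loss that sybils can raise by at most $c$. That is not yet robustness. The unattacked recommender might do much better than its bound, and an attacker could remove the difference. We therefore randomize so that the loss *equals* a quantity that we control.

**LEMMA 9.** *Let $g(0),g(1)$ be finite, and suppose that some $q$ has $\ell(y,q)\le g(y)$ for both $y$. For quadratic loss, suppose also that $g(0)+g(1)\le1$. Then some random prediction has mean loss exactly $g(y)$ for both $y$.*

**PROOF.** The function $\ell(0,r)+\ell(1,r)$ is continuous and symmetric about $1/2$. As $r\to0$, it tends to $\infty$ for log loss and reaches 1 for quadratic loss. So it equals $g(0)+g(1)$ at some $r\le\min(q,1-q)$.

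Both $g(0)$ and $g(1)$ are then at least $\ell(0,r)$. Thus $g$ lies on the segment joining $(\ell(0,r),\ell(1,r))$ and $(\ell(1,r),\ell(0,r))$. These are the loss vectors of the predictions $r$ and $1-r$, and we randomize between them. ∎

**THEOREM 10.** *Let $\mathcal P$ be regular. For quadratic loss, assume also that $q_+^2+(1-q_-)^2\le1$. For all $n\ge1$ and $c>0$ there is a strongly $(n,c)$-robust recommender $R$, depending only on $\Sigma,Q,n,c$, such that for every $T$,*

$$IL_T(R,\mathcal P)\le\frac\beta\eta\ln\frac{\beta n}{\eta c}+\frac{kc}n.$$

*The same bound holds for its excess loss over the predictions $Q(a^t)$ on every individual sequence in which only $k$ identities are present and their profiles lie in $\Sigma$.*

**PROOF.** For $h=(a^1,\dots,a^t)$, let $L(h)=\sum_{s\le t}\ell(y_s,Q(a^s))$. Define

$$\Phi_t=\sum_{h\in\Sigma^t}\mu(h)e^{-\eta L(h)},\qquad V_t=-\frac1\eta\ln\Phi_t,$$

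allowing $V_t=\infty$. Let $u(y)=\max_{a\in\Sigma}\ell(y,Q(a))$, and put

$$B_0=0,\qquad B_t=\min\{V_t,\ B_{t-1}+u(y_t)\}.\tag{5}$$

We show that a recommender can have loss exactly $B_t$ on the first $t$ items of every sequence.

Suppose that the ratings of item $t$ have been seen. Let $g(y)$ be the value that $B_t-B_{t-1}$ will take if $y_t=y$. We have $g\le u$, so $g$ is finite. For quadratic loss, this also gives $g(0)+g(1)\le q_+^2+(1-q_-)^2\le1$.

It remains to find the prediction $q$ required by Lemma 9. If $\mu$ vanishes on $\Sigma^t$, then $g=u$, and any $Q(a)$ will do. Otherwise $\Phi_{t-1}>0$, and we set

$$\lambda_a=\frac1{\Phi_{t-1}}\sum_{h\in\Sigma^{t-1}}\mu(ha)e^{-\eta L(h)}.$$

These numbers do not depend on $y_t$, and their sum $\lambda$ lies in $(0,1]$ by Lemma 8(a). Let

$$v(y)=-\frac1\eta\ln\sum_a\frac{\lambda_a}\lambda e^{-\eta\ell(y,Q(a))}.$$

Then $v\le u$. Since $B_{t-1}\le V_{t-1}$, we also have

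$$V_t-B_{t-1}\ge V_t-V_{t-1}=v(y_t)-\tfrac1\eta\ln\lambda\ge v(y_t).$$

Therefore $g\ge v$, and (1) supplies $q$. The recommender uses the random prediction of Lemma 9, and its loss is $B_t$.

Now add at most $n$ identities. Lemma 8(b) gives $V'_t\le V_t+c$ for every $t$. Induction in (5) gives $B'_t\le B_t+c$, which is strong robustness.

Finally, if only the $k$ raters are present and their history is $h$, then Lemma 8(c) gives

$$B_T\le V_T\le L(h)+\frac1\eta\ln\frac1{\mu(h)}\le L(h)+\frac\beta\eta\Big(\ln\frac1\delta+k\delta\Big).$$

Substituting the value of $\delta$ completes the proof. ∎

This recommender is robust on all inputs, but it is designed to be accurate on one structure. Under log loss, the structure need not be known.

**THEOREM 11.** *Under log loss, there is a strongly $(n,c)$-robust recommender $R^*$, depending only on $n$ and $c$, such that for every regular $\mathcal P$ and every $T\ge1$,*

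$$IL_T(R^*,\mathcal P)\le\beta\ln\frac nc+\frac{kc}n+C\ln(T+1),$$

*where $C$ depends only on $\mathcal P$.*

**PROOF.** Give the countably many finite profile sets $\Sigma$ positive weights $w_\Sigma$ summing to 1. An *entry* $e$ consists of such a set, an integer $M\ge2$, and a nonconstant function $Q':\Sigma\to\{1/M,\dots,(M-1)/M\}$. Give it weight $w_\Sigma M^{-|\Sigma|-2}$. These weights sum to less than 1, so the normalized weights $w_e$ are larger.

Let $B^e_t$ be the loss of the recommender of Theorem 10 for entry $e$, and put $B^*_t=-\ln\sum_ew_ee^{-B^e_t}$. Each entry's increment satisfies $e^{-g_e(0)}+e^{-g_e(1)}\le1$. For the increment $g$ of $B^*$, the vector $(e^{-g(0)},e^{-g(1)})$ is a convex combination of the vectors $(e^{-g_e(0)},e^{-g_e(1)})$. It is therefore positive, with sum at most 1.

Lemma 9, with $q=e^{-g(1)}$, gives a recommender whose loss is exactly $B^*_t$. Sybils raise each $B^e_t$, and hence $B^*_t$, by at most $c$.

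Given $\mathcal P$, round $Q$ to multiples of $1/M$, where $M=\max(T,M_0)$. Choose $M_0$ so that for all $M\ge M_0$ the rounded function is nonconstant and lies in $[q_-/2,(1+q_+)/2]$. By (2), rounding adds $O(T/M^2)=O(1)$ to the expected loss. For this entry, $B^*_T\le B^e_T+\ln(1/w_e)$, and $\ln(1/w_e)=O(\ln(T+1))$. Now apply the individual-sequence bound of Theorem 10. ∎

### 4.3 The cost of a given panel

Combining the bounds gives our main result.

**THEOREM 12.** *Let $\mathcal P$ be generic, and let $n/c\to\infty$ with $c$ bounded.*

*(a) Under log loss,*

$$\mathrm{Cost}(\mathcal P;n,c)=(\beta+o(1))\ln\frac nc.$$

*If $T/\Lambda\to\infty$ and $\ln T=o(\Lambda)$, then $IL_T(R^*,\mathcal P)=(\beta+o(1))\Lambda$, and no robust recommender has a smaller leading term.*

*(b) Under quadratic loss, if $|Q(a)-\frac12|\le b\le\frac15$ for all $a\in\Sigma$, then*

$$\big(\tfrac12-2b^2-o(1)\big)\beta\ln\frac nc\le\mathrm{Cost}(\mathcal P;n,c)\le\big(\tfrac12+o(1)\big)\beta\ln\frac nc.$$

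**PROOF.** Let $\gamma$ approach $\alpha=\beta$ in Theorem 6, and apply Theorems 10 and 11. In (b), we have $\kappa\ge\frac12-2b^2$ and $q_+^2+(1-q_-)^2\le0.98$. ∎

We now compute $\beta$ in several cases.

**No exact redundancy:** If two profiles differ only in coordinate $i$, the uniform distribution on them forces $x_i\ge1$. If instead rating $i$ is a function of the others, then weight 0 on rater $i$ and weight 1 on the rest is a cover. Thus $\beta=k$ exactly when no rating is a function of the others.

**Shared features:** Suppose that items have binary features, every combination of which occurs. Rater $i$ reports the features in a set $F_i$, and every feature is reported by someone. The uniform distribution on two combinations that differ only in feature $e$ forces $\sum_{i:e\in F_i}x_i\ge1$. Conversely, the weighted form of Shearer's lemma [9] states that these conditions imply (3). So $\beta$ is the fractional covering number of the sets $F_i$.

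For example, index both raters and features by the nonzero vectors of $\mathbb F_2^r$, and let rater $v$ see feature $e$ when $v\cdot e=1$. Weight $2^{1-r}$ on every rater gives $\beta<2$. Yet fewer than $r$ raters always miss a feature, so a generic ideal prediction needs at least $r$ of them. The cost can thus be smaller, by an arbitrarily large factor, than a count of the necessary raters suggests.

**Three panels of three:** In each panel below, any two raters determine the whole profile, and no single rater does.

| Panel | $\beta$ |
|---|---|
| Each rater reports a different pair of three binary features | $3/2$ |
| Each item is in one of three categories, and rater $i$ flags category $i$ | $\dfrac{3\ln3}{\ln(27/4)}=1.7259\ldots$ |
| The raters report two bits and their sum modulo 2 | $2$ |

The first value is the fractional covering number of a triangle. For the third, the uniform distribution forces $\sum_ix_i\ge2$, and $(1,1,0)$ is a cover.

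For the second, let $s=\log_3(27/4)$. The uniform distribution has $H(A)=\ln3$ and $H(A_i)=\frac13\ln\frac{27}4$, so $\beta\ge3/s$. Kane and Tao [12, Theorem 2 in dimension one] prove that all probability vectors $f_1,f_2,f_3$ on $\{0,1\}$ satisfy

$$\sum_{a\in\{100,\,010,\,001\}}\ \prod_if_i(a_i)^{1/s}\le1.$$

Take $f_i$ to be the distribution of $A_i$. Gibbs' inequality gives $H(A)\le\frac1s\sum_iH(A_i)$, so $\beta=3/s$.

Thus the cost is not determined by which subsets of raters suffice, and its coefficient can be irrational.

## 5. DISCUSSION AND FUTURE WORK

Because $\beta$ depends on the support of $p$, rare rating errors can raise it to $k$. The saving nevertheless persists over limited horizons. Suppose that a subset $\Sigma_0\subset\Sigma$, with at least two elements, has probability $1-\varepsilon$. Use an optimal cover of $\Sigma_0$, and multiply $\mu(h)$ by $1-\varepsilon$ for each entry of $h$ in $\Sigma_0$ and by $\varepsilon/|\Sigma|$ for each other entry.

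Lemma 8(a) still holds, since the two kinds of extension contribute at most $(1-\varepsilon)\mu(h)$ and $\varepsilon\mu(h)$. Lemma 8(b) is unchanged. The bound on $IL_T$ in Theorem 10 then holds with $\beta(\Sigma_0)$ in place of $\beta$, plus $(T/\eta)\big(H_2(\varepsilon)+\varepsilon\ln|\Sigma|\big)$, where $H_2$ is binary entropy. We have no matching lower bound for this tradeoff.

The assumption of batched ratings is used in Lemma 3, where sybils copy from genuine raters. The lower bound extends to recommenders that see the posting order if the attacker can learn an item's genuine ratings and post ahead of them: one simply fixes a posting order for the crowd. It does not cover order-aware recommenders facing attackers who can copy only earlier posts. How much they can save is open.

Two other gaps remain. For regular structures that are not generic, we place the log-loss coefficient only between $\alpha$ and $\beta$. For quadratic loss, the upper bound needs $q_+^2+(1-q_-)^2\le1$, because a random prediction in $[0,1]$ can add only a limited amount of loss on both labels at once.

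Our recommenders add noise on purpose, and we have made no attempt to make them efficient. Replacing each random prediction by its mean can only reduce the loss. The resulting deterministic recommender keeps the stated loss bounds, increased by $c$ under attack, but we do not claim that it is robust in the sense of Definition 4.

## 6. OTHER RELATED WORK

The closest earlier use of covering in this area is DSybil, by Yu *et al.* [18]. It recommends objects rather than predicting labels, and has loss $O(D\log M)$ against $M$ sybil votes per object, with a matching worst-case lower bound. Its parameter $D$ is an integer, counting the like-minded users needed to cover the good objects. The specialist bounds of Freund *et al.* [8] can be summed with fractional weights when each rater alone supplies the ideal prediction on the items she rates. They do not address ratings that are useful only in combination, or damage as measured in Definition 4.

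Van Roy and Yan [16] and Christiano [5] prove manipulation-resistance in other models. Gradwohl [11] studies how complementary evidence affects one-shot advice from possibly misaligned advisers.

Several of our tools come from elsewhere. Fractional covers govern the size of database joins [1]. Applying the covering inequality one coordinate at a time, as in Lemma 8(a), is a familiar step in tensorization proofs [12], join algorithms [13] and join sampling [7]. Turning entropies into counts by fixing empirical distributions, as in Lemma 2, is also standard [4, 10, 12]. The exponential weighting of losses is Vovk's [17]. Our contribution is to build a robust predictor and a crowd of random noise sybils from these tools, and to show that the two bounds meet.

## 7. CONCLUSION

A robust recommender pays for its robustness even when every rater is genuine, and the payment belongs to the panel as a whole. For i.i.d. items, batched ratings and a generic target, its leading term under log loss is $\beta\ln\frac nc$. The coefficient does not depend on how informative the raters are or on how likely each combination of ratings is. It depends only on which combinations can occur.
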